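# Learning a Multi-Action Restless Bandit Is No Harder than Learning Its Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian relaxation splits a multi-action restless bandit (RMAB) into single-arm problems that share a price. Killian, Biswas, Shah and Tambe proposed to learn these problems separately and coordinate them online through that price. We prove that this approach can be made to work with any single-arm learning algorithm. Our reduction, SLL, runs on one trajectory and never exceeds the per-round budget $B$. Over $T$ rounds with $N$ heterogeneous arms, it earns a $1-O(\sqrt{\log(NT)/B})$ fraction of the Lagrange bound, minus a polylogarithmic multiple of the arms' own regrets at a fixed price. Neither loss can be removed. The only dynamical requirement is that one known policy, such as staying passive or acting at random, makes an arm forget its past. Indexability, a global attractor and mixing of the learned or optimal policies are all unnecessary. The proof rests on an exact identity: if learners are restarted so that their ages are geometric, their discounted cost equals their expected cost in every round, even while their number grows or shrinks. We extend the reduction to several budgets, and we show that the usual Lagrange policy can lose almost all of the reward under the same assumptions.

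## 1 Introduction

A health worker who supports a large cohort must decide each day who receives a message, a call or a visit. The interventions have different costs, the day's capacity is fixed, and each patient responds in an unknown way. This is the online multi-action RMAB problem of Killian et al. [1]. Their algorithm LPQL learns every arm's Q-function on a grid of prices, selects the price that minimizes the Lagrange bound, and chooses actions with a knapsack. Its purpose is to handle arbitrary costs and non-indexable arms by learning each arm separately.

The guarantee for LPQL concerns how well its grid approximates the bound. It leaves open the question behind the method: *can separately learned arms, coordinated by a price, actually collect the Lagrange bound, and how fast?*

The obstacle is that the budget applies in every round. A single-arm regret bound says nothing about when a learner spends, so all learners may request expensive actions at once. Refusing a request voids that learner's guarantee. Even after learning is complete, the arms may cycle in lockstep.

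This paper answers the question, with three contributions.

1. **We reduce online RMABs to unconstrained single-arm learning (Theorem 1).** Staggered Lagrange Learning (SLL) treats the learners as black boxes and preserves their regret rate up to logarithms. The planner uses only sums of costs, and each arm stores one learner at a time. The result covers all finite weakly communicating aperiodic arms, with model-free learners if desired.

2. **We extend the reduction to several budgets (Theorem 2).** This covers fully heterogeneous weakly coupled MDPs, at a cost polynomial in the number of resources.

3. **We show that both losses are necessary and that the knapsack rule is insufficient (Section 6).** The policy that LPQL targets can earn an arbitrarily small fraction of the optimum on arms that satisfy our assumptions.

## 2 Related Work

Whittle [2] introduced restless bandits and their relaxation. Hawkins [3] and Adelman and Mersereau [4] developed it for weakly coupled MDPs. Index and priority policies are asymptotically optimal under a global attractor condition, and they can fail without it [5, 6, 7]. Hong et al. [7, 8] and Yan [9] removed that condition for identical arms. For fully heterogeneous arms, Zhang et al. [10] obtain an $O(1/\sqrt N)$ gap per arm when the optimal single-arm policies mix uniformly. Narasimha and Gast [11] analyze model predictive control under an ergodicity condition on the passive action. All of these results assume known dynamics.

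For unknown dynamics, Q-learning methods come with guarantees on learned indexes, multipliers or bounds [1, 12, 13]. Regret guarantees have required exponential computation [14], special arms [15], or comparison with a particular index policy [16]. The closest result is that of Wu et al. [17], who give the first polynomial sample complexity for fully heterogeneous weakly coupled MDPs. They assume a simulator, finite states, and uniform mixing under all policies. With $n$ samples per arm and state-action pair, their gap per arm is $\tilde O(N/\sqrt n+1/\sqrt N)$, suppressing single-arm parameters. Our reduction needs none of these three assumptions. For finite arms its gap per arm and round is $\tilde O(1/\sqrt T+1/\sqrt N)$, including the cost of exploration.

Constrained reinforcement learning can be reduced to unconstrained learning when the constraints concern expected totals [18]. Regret $\tilde O(\sqrt T)$ is also known for weakly communicating MDPs with cumulative constraints [19]. Such constraints allow overspending in one round to be repaid in another, which an RMAB forbids.

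Several of our ingredients are classical. Discounting is equivalent to a geometric lifetime [20], and an exponentially growing population has a stable age profile [21]. Our restart rule resembles the shrinking dartboard rule of Geulen et al. [22], which maintains a changing distribution over experts. Ours also maintains a distribution over ages. Section 5 adapts the center-of-gravity method and the accuracy certificates of Nemirovski et al. [23].

## 3 Preliminaries and Notations

There are $N\ge2$ arms and $T\ge2$ rounds. Arm $i$ is an MDP with a finite or standard Borel state space, finitely many actions, rewards $r^i(s,a)\in[0,1]$, and known costs $c^i(s,a)\in[0,1]$. Every arm has a passive action of cost zero. Arms start in arbitrary states and move independently given their actions. In every round, the total cost must be at most $B$, where $0<B\le N$.

For a price $\lambda\ge0$, the optimal gain of arm $i$ is
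$$g^i(\lambda)=\limsup_{n\to\infty}\frac1n\sup_{s,\pi}E_s^\pi\sum_{t<n}\big(r^i_t-\lambda c^i_t\big)\in[0,1].$$
Let $G(\lambda)=\sum_i g^i(\lambda)$. The average-reward *Lagrange bound* and the regret against it are
$$J^*=\inf_{\lambda\ge0}\{\lambda B+G(\lambda)\}\le N,\qquad \mathrm{Reg}(T)=TJ^*-E\sum_{t<T}\sum_i r^i_t .$$
No feasible policy has long-run average reward above $J^*$. For finite weakly communicating arms, no feasible policy earns more in $T$ rounds than $TJ^*$ plus the sum of the arms' bias spans at a minimizing price. Thus $\mathrm{Reg}(T)$ also controls regret against the true optimum.

Throughout,
$$L=2\ln(2NT),\qquad \Lambda=2N/B,\qquad Z=2\sqrt{BL}.$$

**Assumption 1 (Washout).** There is a known integer $h\ge1$ with the following property. Each arm $i$ has a known *washout policy* that, from any state, leaves it after $h$ rounds within total variation distance $1/(NT^2)$ of a fixed distribution $\nu^i$. The distribution $\nu^i$ may be unknown.

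A policy with mixing time $\tau$ works with $h=\tau\lceil\log_2(NT^2)\rceil$. The washout may consume budget. On a finite weakly communicating arm, uniformly random actions induce a chain with one recurrent class. They form a washout whenever that class is aperiodic, in which case we call the arm aperiodic.

Some such assumption is needed. Suppose all arms alternate between two states in lockstep, and a unit-cost action earns 1 only in the first state. With $B=N/2$ we have $J^*=N/2$, but no policy averages more than $N/4$.

**Assumption 2 (Single-arm learners).** For each arm $i$ and price $\lambda\in[0,\Lambda]$, we are given an algorithm that interacts with arm $i$ alone. When started from $\nu^i$, these algorithms satisfy
$$\sum_i\Big(ng^i(\lambda)-E\sum_{t<n}(r^i_t-\lambda c^i_t)\Big)\le R(n)\qquad\text{for all } n\ge0,$$
where $R$ is nonnegative, nondecreasing and concave.

Nothing else is assumed about the learners. In particular, the proofs apply unchanged to partially observed arms, provided that costs remain known and that $g^i$ and the washout use observation-based policies.

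## 4 Algorithm: SLL

SLL keeps two populations of arms. The *incumbent* runs learners at prices already found to balance the budget. The *challenger* runs longer-lived learners at a candidate price. It starts with a negligible share of the arms and grows until either its spending is visibly wrong or it replaces the incumbent.

### 4.1 Algorithm

**Jobs.** At any time each arm runs one job, which produces a *recorded* reward and cost in every round. There are three types.

- The *price job* $\lambda$ runs the washout for $h$ rounds, recording reward 0 and cost 1. It then runs a fresh learner at price $\lambda$ and records the true values.
- The *padded job* acts as the price job 0, but always records cost 1.
- The *idle job* stays passive and records reward 0 and cost 0.

Records never overstate reward or understate cost. A *mixture* of jobs draws a type independently each time it starts. The *age* of a job is the number of rounds it has completed.

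For a mixture $Y$, let $w_Y(q)$ and $c_Y(q)$ be the expected recorded reward and cost at age $q$, summed over all $N$ arms, when each washout ends exactly in $\nu^i$. For a *lifetime* $n$, put $\beta=1-1/n$ and
$$W_n(Y)=(1-\beta)\sum_{q\ge0}\beta^qw_Y(q),\qquad C_n(Y)=(1-\beta)\sum_{q\ge0}\beta^qc_Y(q).$$
These numbers lie in $[0,N]$, are linear in the mixture, and are unknown to the planner.

**Restarts.** Each arm carries the label $k$ of its population. Population $k$ has a mixture, a parameter $\beta_k$ given by its lifetime, and a share $x_t(k)>0$. The shares sum to one and must satisfy
$$\beta_k\,x_{t+1}(k)\le x_t(k).\tag{1}$$
Between rounds, an arm with label $k$ continues its job with probability $\beta_kx_{t+1}(k)/x_t(k)$. Otherwise it draws a label $k'$ with probability proportional to $(1-\beta_{k'})x_{t+1}(k')$ and starts a new job from that population's mixture. Arms use independent coins.

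**Lemma 1 (Stable ages).** *If*
$$\Pr(\text{label }k,\ \text{age }q\text{ in round }t)=x_t(k)(1-\beta_k)\beta_k^q\qquad\text{for all }k,q,\tag{2}$$
*then the same holds in round $t+1$.*

*Proof.* Multiplying (2) by the continuation probability gives the claim at age $q+1$. The probability of restarting is
$$1-\sum_k\beta_kx_{t+1}(k)=\sum_k(1-\beta_k)x_{t+1}(k),$$
which gives the claim at age 0. ∎

Under (2), a population with mixture $Y$, lifetime $n$ and current share $x$ has expected cost $xC_n(Y)$ and expected reward $xW_n(Y)$. We call these its *nominal* values. They do not depend on earlier shares, so resizing a population causes no transient, however irregularly its learners spend.

**Trials.** SLL runs in epochs $n=4,8,16,\dots$. In epoch $n$, the challenger has lifetime $n$ and the incumbent has lifetime $n/2$. The first incumbent is idle. An epoch consists of trials, and the challenger and schedule of each trial are fixed before it begins. Let $\zeta=1/(3NT)$. A trial has three steps.

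1. *Hold.* For $\lceil nL\rceil$ rounds, the incumbent has share 1. Each arm restarts with probability $2/n$ per round.
2. *Ramp.* The challenger's share is declared to be $\zeta$, without relabeling any arm. Its log-odds then move to a target in steps of $1/n$, with a shorter last step if needed.
   - In a **probe** at level $\chi\le1/2$, the share rises to $\chi$. The planner notes the challenger's total recorded cost $X$ in that round, and the share returns to $\zeta$ in the same way.
   - In a **handover**, the share rises to $1-\zeta$.
3. *Cleanup.* Any arm with the minority label restarts with the majority label. After a handover, the challenger becomes the incumbent and the epoch ends.

A ramp step multiplies either share by at most $e^{1/n}\le(1-1/n)^{-1}$, so (1) holds.

**Price search.** Let $Y_0$ be the padded job and $Y_T$ the idle job. For integers $0<k<T$, let $Y_k$ be the price job $k\Lambda/T$. For real $\theta\in[0,T]$, let $Y_\theta$ be the mixture that interpolates linearly between the two neighboring integers. Set
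$$b=B-13Z,\qquad \chi_0=2^{-\lceil\log_2N\rceil}.$$
Each epoch starts with $[\mathrm{lo},\mathrm{hi}]=[0,T]$ and repeats the following *test*.

> Let $\theta=(\mathrm{lo}+\mathrm{hi})/2$. Probe $Y_\theta$ at levels $\chi=\chi_0,2\chi_0,\dots,1/2$ in turn.
>
> - If $X-\chi b>2Z$, set $\mathrm{lo}=\theta$ and start a new test.
> - If $X-\chi b<-2Z$, set $\mathrm{hi}=\theta$ and start a new test.
> - If neither happens at any level, hand over to $Y_\theta$.

If the requested actions ever exceed the budget, SLL makes all arms passive from that round on. It is therefore always feasible. If $B<2500L$, it stays passive from the start.

### 4.2 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, SLL respects the budget in every round and satisfies*
$$\mathrm{Reg}(T)\le 50\sqrt{L/B}\;TJ^*+12L^4\big(R(T)+(1+\Lambda)Nh\big).$$

*Proof sketch.* A challenger is doubled only while its overspending or underspending is comparable to the noise level $Z$. Hence every population spends within $O(Z)$ of its share of the budget, even at a badly chosen price. A population that does so, and is nearly optimal at its own price, earns nearly its share of $J^*$ by the definition of the Lagrange bound. Epoch $n$ lasts $O(nL^3)$ rounds and loses about $R(n)/n$ per round to learning. Appendix A gives the full proof. ∎

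The relative loss $50\sqrt{L/B}$ does not depend on the arms at all. The washout time appears only additively. If the mixing time $\tau$ is unknown, one can take $h=\lceil\sqrt T\rceil$. This preserves a $\sqrt T$ rate and is valid once $\sqrt T\ge\tau\lceil\log_2(NT^2)\rceil$.

To specialize the theorem, we use two results for weakly communicating MDPs with $S$ states, $M$ actions, rewards in $[0,1]$, and optimal bias span at most $H$, where $H\ge1$.

- PMEVI-DT [24] has expected regret $\tilde O(\sqrt{HSMn}+HS^{5/2}M^{3/2}n^{9/20})$ over $n\ge H^5$ rounds.
- UCB-AVG [25] is a Q-learning method that takes the span as input. It has regret $\tilde O(S^5M^2H\sqrt n)$ and uses $O(SM)$ memory.

**Corollary 1.** *Let $B=\alpha N$ for a fixed $\alpha\in(0,1]$. Suppose every arm is weakly communicating and aperiodic, with at most $S$ states and $M$ actions. Let $\tau$ bound the mixing times of the washouts. Let $H$ bound the bias spans for the rewards $(r^i-\lambda c^i+\Lambda)/(1+\Lambda)$ with $\lambda\in[0,\Lambda]$; for communicating arms, the diameter suffices. Then SLL with PMEVI-DT has*
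$$\mathrm{Reg}(T)=\tilde O\Big(T\sqrt N+N\sqrt{HSMT}+N\big(HS^{5/2}M^{3/2}T^{9/20}+H^5+\tau\big)\Big).$$
*With UCB-AVG it is model-free, stores $O(SM)$ numbers per arm, and has*
$$\mathrm{Reg}(T)=\tilde O\big(T\sqrt N+NS^5M^2H\sqrt T+N\tau\big).$$

*Proof.* Run each learner on the rescaled reward with doubling horizons. Stopping a run early raises its expected regret by at most $H$, because the remaining rounds have expected regret at least $-H$. Assumption 2 therefore holds with $R(n)$ of the order of $(1+\Lambda)N$ times the quoted bound. For PMEVI-DT, the horizons below $H^5$ add $O(H^5)$ to that bound. Now apply Theorem 1. ∎

### 4.3 SLL Limitations

For fixed $B$, the first term of Theorem 1 grows linearly in $T$. This is unavoidable against the Lagrange bound, although smaller gaps are possible on structured instances. The theorem concerns total reward, and discounting serves only as a tool. SLL also discards data at each restart, and its constants and logarithms are large. We make no claim about its performance on small cohorts.

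## 5 Algorithm: SLL-Cut

Now let costs be vectors in $[0,1]^d$, with budget $B$ in each coordinate. Unequal budgets reduce to this case by scaling costs down. The Lagrange bound becomes $J^*=\inf_{\lambda\ge0}\{B\|\lambda\|_1+G(\lambda)\}$. Washouts record the all-ones cost vector $\mathbf 1$, and Assumption 2 is required on
$$P=\{\lambda\in\mathbb R^d_{\ge0}:\|\lambda\|_1\le\Lambda\}.$$

Only the price search changes. Put $K=3dL$ and $b=B-9KZ$. If $B<18KZ$, the algorithm stays passive.

Each epoch builds a pool of prices $\lambda_j$, starting from the empty pool. For each price, the planner stores a level $m_j$ and an estimate $\hat u_j$ of the imbalance $u_j=C_n(\lambda_j)-b\mathbf 1$. A new price enters with $m_j=\chi_0$ and $\hat u_j=0$. Define
$$\hat f_j(\mu)=(\mu-\lambda_j)\cdot\hat u_j,\qquad e_j=2\Lambda Z/m_j.$$
The epoch repeats whichever of the following steps applies.

**Add a price.** Suppose some $\mu_0\in P$ has $\hat f_j(\mu_0)\ge10de_j$ for all $j$. Add to the pool the centroid of
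$$\hat P=\{\mu\in P:\hat f_j(\mu)\ge-e_j\text{ for all }j\}.$$

**Run a trial.** Otherwise, the minimax theorem gives a nonzero $x\ge0$ such that
$$\max_{\mu\in P}\sum_jx_j\hat f_j(\mu)\le10d\sum_jx_je_j.\tag{3}$$
Scale $x$ so that $\max_jx_j/m_j=2$, and set
$$v=\Big\|\Big(\sum_jx_j\hat u_j\Big)^+\Big\|_\infty,\qquad \chi=\|x\|_1+v/b.$$
Let $Y$ give probability $x_j/\chi$ to the price job $\lambda_j$, and the remaining probability to the idle job.

- If $\chi>1/2$, hand over to $Y$.
- Otherwise choose $j$ with $x_j=2m_j$ and probe $Y$ at level $\chi$. Let $X$ count only the challenger's arms at price $\lambda_j$. Update $m_j\leftarrow x_j$ and $\hat u_j\leftarrow X/x_j-b\mathbf 1$.

These steps involve linear programs and centroids in dimension $d$, whose sizes do not depend on the state spaces.

### 5.1 Theoretical Guarantees

The search terminates because of the following classical fact.

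**Lemma 2 (Grünbaum [26]).** *A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.*

**Theorem 2.** *Under Assumptions 1 and 2, SLL-Cut respects all $d$ budgets in every round and satisfies*
$$\mathrm{Reg}(T)=O\Big(d^2L^{3/2}\,\frac{NT}{\sqrt B}+dL^4\big(R(T)+\Lambda Nh\big)\Big),$$
*with an absolute implied constant.*

The proof is in Appendix B.

## 6 Examples and Lower Bounds

### 6.1 The Lagrange Policy

In joint state $\mathbf s$, the policy targeted by LPQL minimizes
$$J(\mathbf s,\lambda)=\frac{\lambda B}{1-\beta}+\sum_iV^i(s^i,\lambda)$$
over $\lambda\ge0$, where $V^i$ is the $\beta$-discounted value at price $\lambda$. It then maximizes $\sum_iQ^i(s^i,a^i,\lambda)$ subject to the budget.

**Proposition 1.** *For every $\ell\ge5$ and every multiple $N$ of $\ell$, there is a three-action RMAB with $B=4N/\ell$ and a one-round passive washout on which this policy has average reward $(4/\ell)J^*$. This holds for every $\beta<1$ with $\beta^\ell\ge1/2$.*

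*Proof.* Each arm has states $0,\dots,\ell-1$ and starts at 0. The actions cost $0$, $1/\ell$ and $1$. In a state $s<\ell-1$, the action of cost $1/\ell$ moves the arm to $s+1$. Every other transition leads to 0. The only reward is 1, for taking the action of cost 1 in state $\ell-1$.

Cycling through the states earns $1/\ell$ per round, which is optimal at price 0, and costs at most $2/\ell$ per round. Hence $J^*=N/\ell$.

At price 0 we have $V(s,0)=\beta^{\ell-1-s}/(1-\beta^\ell)$, so the cycling action is the unique maximizer of $Q(s,\cdot,0)$. From any state, the discounted cost of cycling is at most
$$\frac1{\ell(1-\beta)}+\frac1{1-\beta^\ell}\le\frac3{\ell(1-\beta)}.$$
Thus $J(\mathbf s,\lambda)\ge J(\mathbf s,0)+\lambda(B-3N/\ell)/(1-\beta)$, and the selected price is always 0.

The knapsack therefore advances all arms together, at total cost $N/\ell\le B$. In the last state it can pay for only $B$ of them, and then all arms return to 0. The average reward is $B/\ell=(4/\ell)J^*$. ∎

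On the same instance, Corollary 1 shows that SLL earns $(1-o(1))TJ^*$ when $N$ and $T$ grow at polynomially related rates.

### 6.2 Necessity of Both Terms

**Proposition 2.** *(a) For every integer $B\ge1$, there is a known instance with $h=1$ on which every feasible policy has $\mathrm{Reg}(T)=\Omega(TJ^*/\sqrt B)$.*

*(b) Fix $\lambda\in[0,1]$. Suppose that, on an arm drawn from a distribution $\mathcal D$, every single-arm algorithm falls short of the optimal $T$-round value at price $\lambda$ by at least $\rho$ in expectation. Then there is a random RMAB with $N$ arms from $\mathcal D$, $N$ known arms and budget $N$, on which every feasible algorithm falls short of the optimal policy by at least $N\rho-\lambda T$ in expectation.*

*Proof.* (a) This is the standard binomial example. Take $2B$ arms whose states are fresh fair coins in every round. A unit-cost action earns 1 on heads. Then $J^*=B$, while the expected reward per round is at most
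$$E\min\{\mathrm{Bin}(2B,1/2),B\}=B-\Omega(\sqrt B).$$

(b) Draw $N$ arms independently from $\mathcal D$. Add $N$ single-state arms on which a unit-cost action earns $\lambda$. In any round, the total reward is at most $\lambda N+\sum_{i\le N}(r^i_t-\lambda c^i_t)$.

A planner who knows the arms can run the optimal price-$\lambda$ policy on each and spend the remaining budget on the added arms. This comes within $\lambda$ of that expression in every round. On the other hand, a learner's behavior on arm $i$ is itself a randomized single-arm algorithm, since the other arms can be simulated. It therefore loses at least $\rho$ on each of the first $N$ arms. ∎

Jaksch et al. [27, Theorem 5 and its proof] give a distribution over aperiodic MDPs of diameter at most $D$ on which every algorithm has expected regret $\Omega(\sqrt{DSMT})$, provided that $S,M\ge10$, $D\ge20\log_MS$ and $T\ge DSM$. For large $T$, part (b) with $\lambda=0$ then gives regret $\Omega(N\sqrt{DSMT})$ against the true optimum. So the first bound of Corollary 1 is minimax optimal up to logarithms when $T\le N$ and $T$ is large compared with the single-arm parameters.

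## 7 Conclusion

Learning arms separately and coordinating them by a price suffices for multi-action RMABs with a hard budget. Beyond the cost of learning each arm, coordination costs polylogarithmic factors and a fraction of the Lagrange bound of order $\sqrt{L/B}$. Any improvement in single-arm learning therefore transfers directly to RMABs. It remains open whether learners can keep their data across restarts without further assumptions, and whether the factor $L^4$ can be replaced by a constant.

## A Proof of the Guarantee for SLL

We first show that it suffices to analyze nominal values. We then bound the value of a price job and analyze the search. Lemmas 3 and 4 apply to both algorithms.

### A.1 From Nominal Values to Regret

In the *ideal system*, each job receives at its start an independent sequence of records. This sequence has the law it would have if the washout ended exactly in $\nu^i$. The budget is not enforced. The planner uses only records and coins, so it is well defined in this system.

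The *window* of a trial consists of its ramp and the hold of the next trial. The windows partition the rounds after the first hold. During the first hold, all records and nominal values are zero.

A *tally* is one coordinate of either a round's total recorded cost or a probe's measurement $X$. Its nominal value is its expectation under (2). Let $\mathcal E$ be the event, in the ideal system, that every tally in the first $T$ rounds with nominal value at most $B$ lies within $Z$ of that value.

**Lemma 3.** *Let $B\ge100L$, $d\le N$ and $\rho\ge0$. Suppose that on $\mathcal E$ the total nominal cost is at most $B-Z$ in every round and coordinate, and the nominal rewards sum to at least $TJ^*-\rho$. Then $\mathrm{Reg}(T)\le\rho+4N$.*

*Proof.* **Independence.** Work in the ideal system, and condition on the records and coins $\mathcal F$ observed before a trial begins. The restart rules from then until the end of its window are determined by $\mathcal F$. Indeed, the trial's measurement affects only the next challenger and its schedule, which play no role until the next hold has ended. Hence the arms are conditionally independent throughout the window.

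**The law of one arm.** Assign age $\infty$ to jobs begun before the trial. Let $w=\lceil nL\rceil$ and $\beta=1-2/n$. In the last round of the hold, each age $q<w-1$ has probability exactly $(1-\beta)\beta^q$. The remaining probability is
$$\beta^{w-1}\le e^{-L}\le\zeta.$$
So the arm's label and age are within total variation distance $2\zeta$ of (2) with challenger share $\zeta$.

A Markov kernel does not increase total variation distance. By Lemma 1, the bound $2\zeta$ therefore persists through the ramp. At its end, law (2) is within $\zeta$ of the law in which the majority population has share 1. That law is invariant under the cleanup and the next hold. Thus the distance from (2) is at most $3\zeta$ throughout the window.

Given a label and a finite age, the job's type and record are those of a fresh job of that age, because the restart coins ignore them. Consequently each tally, and each round's total recorded reward, has conditional mean within $3\zeta N=1/T$ of its nominal value.

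**Concentration.** Conditionally on $\mathcal F$, a tally with nominal value at most $B$ is a sum of independent $[0,1]$ variables with total variance at most $B+1$. By Bernstein's inequality, with probability at least $1-2e^{-L}$ it differs from its nominal value by at most
$$\sqrt{2(B+1)L}+2L/3+1/T\le Z.$$
Which tallies occur in a window, and their nominal values, are determined by $\mathcal F$. There are at most $2dT\le2N^2T$ tallies in all. Summing the conditional bounds gives
$$\Pr(\mathcal E^c)\le4N^2Te^{-L}=1/T.$$

Summing the conditional means in the same way, the expected recorded reward is at least the expected nominal reward minus 1. Nominal rewards are nonnegative and $J^*\le N$. The expected recorded reward is therefore at least $TJ^*-\rho-N-1$.

**The real system.** When a real job starts, sample its entire uninterrupted trajectory. By Assumption 1, conditionally on everything sampled earlier, its record sequence is within total variation distance $1/(NT^2)$ of the ideal law. At most $NT$ jobs start. We can therefore couple the two systems so that, with probability at least $1-1/T$, their records agree until the budget is first exceeded.

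On $\mathcal E$, the ideal recorded costs never exceed $B$. If the coupling also succeeds, then every requested action is affordable, and the true reward is at least the ideal recorded reward. The exceptional events have probability at most $2/T$ and cost at most $2N$ in expectation. ∎

### A.2 The Value of a Price Job

Let
$$\Delta_n=\frac{R(n)+(1+\Lambda)Nh}{n}.$$
Since $R$ is nondecreasing, $\Delta_{n/2}\le2\Delta_n$.

**Lemma 4.** *The price job $\lambda$ satisfies $W_n(\lambda)\ge G(\lambda)+\lambda\cdot C_n(\lambda)-\Delta_n$.*

*Proof.* Put $\delta(q)=G(\lambda)-w_\lambda(q)+\lambda\cdot c_\lambda(q)$. During the washout, $\delta(q)\le(1+\Lambda)N$. Assumption 2 then gives, for every $m$,
$$\sum_{q<m}\delta(q)\le(1+\Lambda)Nh+R(m).$$
Let $\sigma$ be geometric on $\{1,2,\dots\}$ with mean $n$, so that $\Pr(\sigma>q)=\beta^q$ for $\beta=1-1/n$. By Jensen's inequality,
$$\sum_{q\ge0}\beta^q\delta(q)=E\sum_{q<\sigma}\delta(q)\le(1+\Lambda)Nh+R(n).$$
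Dividing by $n$ proves the claim. ∎

### A.3 Proof of Theorem 1

If $B<2500L$, the claimed bound is at least $TJ^*$ and there is nothing to prove. Otherwise $Z\le B/25$, so $0<b<N$. Work on $\mathcal E$, fix an epoch $n$, and write $C(\theta)=C_n(Y_\theta)$. This function is $N$-Lipschitz, with $C(0)=N$ and $C(T)=0$.

**Step 1: Every challenger is nearly balanced.** We claim that each probe satisfies
$$\chi\,|C(\theta)-b|\le6Z.\tag{4}$$
This holds for the first probe of a test, since $\chi_0N\le1$. If it holds for some probe, then that probe's nominal value satisfies $\chi C(\theta)\le b+6Z\le B$. Hence $|X-\chi C(\theta)|\le Z$.

If the probe does not reject $\theta$, it follows that $\chi|C(\theta)-b|\le3Z$. This gives (4) at the next level. At the last level, $\chi=1/2$, it shows that an accepted challenger has $|C(\theta)-b|\le6Z$.

Consequently, in every round, each population other than the first incumbent satisfies
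$$x\,|C-b|\le6Z,\tag{5}$$
where $x$ is its share and $xC$ its nominal cost. The first incumbent has cost zero. The total nominal cost is therefore at most $b+12Z=B-Z$.

**Step 2: Epochs are short.** A rejection implies $\chi|C(\theta)-b|>Z$, with the sign that the planner observed. Thus $C(\mathrm{lo})>b>C(\mathrm{hi})$ always holds, and the interval contains a point where $C=b$.

After $k$ rejections, the midpoint satisfies $|C(\theta)-b|\le NT2^{-k}$. Rejection is impossible once this is at most 1. There are therefore at most $\lceil\log_2(NT)\rceil+1\le L$ tests. Each has at most $\lceil\log_2N\rceil+1\le L$ trials.

Since $\ln(1/\zeta)\le L$, a window has at most $2\lceil nL\rceil+\lceil2nL\rceil\le5nL$ rounds. The windows of epoch $n$ thus cover at most $5nL^3$ rounds.

**Step 3: Balanced spending earns the Lagrange bound.** Let $\psi(\lambda)=(J^*-\lambda B)^+$, so that $\psi\le G$. Let $\lambda_k=k\Lambda/T$. Every integer $k\in[0,T]$ satisfies
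$$W_n(Y_k)\ge\psi(\lambda_k)+\lambda_kC(k)-\Delta_n.$$
For $0<k<T$, this follows from Lemma 4. It also follows for $k=0$, where the padded cost is multiplied by zero. For $k=T$, it holds because $\psi(\Lambda)=0$ and $C(T)=0$.

Now take $\theta\in[k,k+1]$. Since $\psi(\lambda_{k+1})\ge\psi(\lambda_k)-2N/T$ and $\lambda_{k+1}\ge\lambda_k$, linearity gives
$$W_n(Y_\theta)\ge\psi(\lambda_k)+\lambda_kC(\theta)-\Delta_n-2N/T.$$
With $\phi=\min\{C(\theta),B\}/B\in[0,1]$, we have
$$\psi(\lambda_k)+\lambda_kC(\theta)\ge\phi\big(\psi(\lambda_k)+\lambda_kB\big)\ge\phi J^*.$$

By (5), each population has $x\min\{C,B\}\ge xb-6Z$. Sum over the two populations, whose lifetimes are $n$ and $n/2$. In every window of an epoch $n\ge8$, the nominal reward per round is at least
$$\frac{b-12Z}{B}J^*-2\Delta_n-\frac{2N}T=\Big(1-50\sqrt{L/B}\Big)J^*-2\Delta_n-\frac{2N}T.$$

**Step 4: Summation.** The first hold and the windows of the first epoch contain at most $4L+1+20L^3$ rounds. Each of these rounds loses at most $N$.

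A window of epoch $n$ follows a hold of at least $n$ rounds. Hence only epochs with $n\le T$ matter, and there are at most $L$ of them. By Step 2, their terms $2\Delta_n$ contribute at most
$$\sum_n5nL^3\cdot2\Delta_n\le10L^4\big(R(T)+(1+\Lambda)Nh\big).$$
Lemma 3 now gives
$$\mathrm{Reg}(T)\le50\sqrt{L/B}\,TJ^*+10L^4\big(R(T)+(1+\Lambda)Nh\big)+N(20L^3+4L+7).$$
Since $L\ge4$, $\Lambda\ge2$ and $h\ge1$, the last term is at most $2L^4(1+\Lambda)Nh$. ∎

## B Proof of the Guarantee for SLL-Cut

If $B<18KZ$, then $\sqrt B<108\,dL^{3/2}$, and the theorem follows from $\mathrm{Reg}(T)\le NT$. Otherwise $b\ge B/2$, $B\ge100L$ and $d\le N$. Work on $\mathcal E$ and fix an epoch $n$.

We prove by induction over the steps of the search that
$$\text{the pool has at most }K\text{ prices, and }\ \|\hat u_j-u_j\|_\infty\le Z/m_j\ \text{ for all }j.\tag{6}$$
A new price satisfies the error bound because $\|u_j\|_\infty\le N\le Z/\chi_0$. Step 1 shows that adding a price respects the size bound. Step 2 shows that a probe preserves the error bound.

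**Step 1: Few prices are added.** Define
$$f_j(\mu)=(\mu-\lambda_j)\cdot u_j,\qquad P_k=\{\mu\in P:f_j(\mu)\ge0\text{ for all }j\le k\}.$$
On $P$ we have $|f_j|\le2\Lambda N$, and (6) gives $|\hat f_j-f_j|\le e_j$.

Suppose a price is added to a pool of size $k$, with witness $\mu_0$. Then $f_j(\mu_0)\ge(10d-1)e_j\ge2\Lambda$ for all $j\le k$. In particular, $u_1,\dots,u_k$ are nonzero. Moreover, $P_k$ contains $(N\mu_0+\mu)/(N+1)$ for every $\mu\in P$, so
$$\operatorname{vol}P_k\ge(N+1)^{-d}\operatorname{vol}P.\tag{7}$$

Next, $P_k\subseteq\hat P$. Put $s=2/(10d+1)$. For $\mu\in\hat P$,
$$\hat f_j\big((1-s)\mu+s\mu_0\big)\ge\big(-(1-s)+10ds\big)e_j=e_j.$$
Hence $(1-s)\hat P+s\mu_0\subseteq P_k$, which gives
$$\operatorname{vol}P_k\ge(1-s)^d\operatorname{vol}\hat P\ge\tfrac45\operatorname{vol}\hat P.$$
The new price is the centroid of $\hat P$. If $u_{k+1}\ne0$, Lemma 2 yields
$$\operatorname{vol}P_{k+1}\le(1-1/e)\operatorname{vol}\hat P\le\tfrac45\operatorname{vol}P_k.$$

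Applying this to the $k$ earlier additions gives $\operatorname{vol}P_k\le(4/5)^k\operatorname{vol}P$. Together with (7), it follows that $k\le4.5\,d\ln(N+1)$. Thus $k+1\le K$.

**Step 2: Every challenger is affordable.** Since $x_j\le2m_j$, (6) implies
$$\sum_jx_j\|\hat u_j-u_j\|_\infty\le2KZ.\tag{8}$$
Therefore, in each coordinate,
$$\chi C_n(Y)=\sum_jx_ju_j+\|x\|_1b\mathbf 1\le(v+2KZ+\|x\|_1b)\mathbf 1=(\chi b+2KZ)\mathbf 1.\tag{9}$$
In a probe, the nominal measurement $x_jC_n(\lambda_j)$ is thus at most $B$ in each coordinate. On $\mathcal E$, the measurement is accurate to $Z$, so the update preserves (6). This completes the induction.

Each probe doubles one level $m_j$, and no level exceeds $1/2$. The epoch therefore ends within $KL$ trials, and its windows cover at most $15dnL^3$ rounds.

**Step 3: Every challenger earns its share.** The left side of (3) equals $\Lambda v-\sum_jx_j\lambda_j\cdot\hat u_j$. Its right side is at most $40dK\Lambda Z$. By (8),
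$$\sum_jx_j\lambda_j\cdot u_j\ge\Lambda v-42dK\Lambda Z.$$
Lemma 4 and the inequality $G(\lambda_j)\ge J^*-B\|\lambda_j\|_1$ give
$$W_n(\lambda_j)\ge J^*+\lambda_j\cdot u_j-9K\Lambda Z-\Delta_n.$$
Also $\Lambda b\ge N\ge J^*$, so $\Lambda v\ge J^*v/b$. This term pays for the idle part of the mixture. Combining the three inequalities,
$$\chi W_n(Y)\ge\chi\big(J^*-9K\Lambda Z-\Delta_n\big)-42dK\Lambda Z.\tag{10}$$

**Step 4: Summation.** A population's share never exceeds twice its own value of $\chi$. It is at most $\chi$ in a probe, and $\chi>1/2$ for a challenger that is handed over.

By (9), the total nominal cost is at most $b+8KZ\le B-Z$ in every round and coordinate. By (10), the nominal reward per round in each window of an epoch $n\ge8$ is at least
$$J^*-2\Delta_n-177\,dK\Lambda Z.$$
Here $dK\Lambda Z=12d^2L^{3/2}N/\sqrt B$.

The first hold and the first epoch lose $O(dNL^3)$. As in Appendix A, the terms $2\Delta_n$ sum to at most $30dL^4\big(R(T)+(1+\Lambda)Nh\big)$. Lemma 3 completes the proof. ∎
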